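# Conditions for exact detection and isolation of malicious nodes in MIMO Multi-hop Control Networks with time-varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a MIMO Multi-hop Control Network (MCN), relay nodes carry weighted data between a linear plant and its controller. The known linking condition for Fault Detection and Isolation (FDI) covers almost every attack signal, but not attacks hidden in the zero dynamics. We determine when publicly known, time-varying link weights can be chosen so that *every* attack on a given set of nodes is reconstructed from a finite window of data. The plant is any known, observable, noise-free LTI system, and an attack by a sensor on its own measurement is counted as a separate signal. The necessary and sufficient condition is a rank form of the linking condition, together with the absence of nonzero plant zeros wherever that condition is tight. Periodic weights suffice. The condition is independent of the scheduling order and, for rational data, can be tested in polynomial time. For generic constant weights we compute the dimension of the hidden dynamics, which does depend on the scheduling order.

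## I. Introduction

Protocols such as WirelessHART close a control loop through scheduled relay nodes. A compromised relay can alter the data it forwards, and the controller has to identify it from its own input and output.

D'Innocenzo, Di Benedetto and Smarra [1] studied this problem for MIMO plants. They proved that diagonal FDI of $r$ nodes is generically solvable exactly when a graph built from the routing and the plant contains an $r$-linking. Their theorem treats the nonzero coefficients of the plant and of the network as free parameters. As they point out, it concerns *almost every* failure signal. An attacker who knows the model can choose an exceptional one. In Example 1 below the linking condition holds, yet all constant weights admit an exponentially growing attack that produces zero output.

**Paper contribution:** We characterize when every attack can be detected, isolated and reconstructed, for a fixed observable plant with unknown state. Nodes operate as in [1], except that their weights may change from frame to frame. No links, memory or secrets are added.

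1. Under the linking condition, we identify a finite set $\mathcal Z$ of plant zeros that no periodic weights can remove, and construct periodic weights that remove all other zeros (Theorem 7). Exact FDI is achievable by time-varying weights if and only if the linking condition holds and $\mathcal Z=\varnothing$ (Corollary 8). Sufficiency requires Assumption 1, which concerns only attacked sensors that also act as relays. Section VII shows that it cannot be dropped.
2. For rational data this condition can be tested in polynomial time (Proposition 10).
3. For constant weights, we extend the theorem of [1] to every observable plant, with the link weights as the only free parameters. We also give the generic dimension of the hidden dynamics (Theorem 13).
4. If the linking condition holds strictly, almost all weights of any period at least the plant order achieve exact FDI, whatever the plant zeros are (Proposition 14).

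All results assume an exact model without noise. The weights in Theorem 7 are tuned to the plant, and we give no polynomial bound on their period.

**Related work:** The papers [2], [3] continue [1], with milder assumptions on the malicious signal and with conditions for resilient stabilization. To our knowledge they use constant weights and do not determine which zeros the weights can remove. The role of zeros in attack detection is established in [4], [5]. Zero-dynamics attacks have been countered by modifying the system [6], modulating its input [7] and multirate sampling [8]. Here the plant, sampling and routing are given, and we find the exact limit of what scalar link weights can do.

Several ideas in the proofs have precedents. The separation of parameter-free and parameter-dependent factors follows Murota's theory of mixed polynomial matrices [9], of which Section VI is an adaptation to path polynomials. Removing fixed modes by periodic gains goes back to Anderson and Moore [10], and fixing all loops but one generically to Corfmat and Morse [11]. Lemma 3 is a variant of the scalar nullification theorem of Artstein and Weiss [12]. We need it for recurrences that may be noncausal, and prove it directly.

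**Notation:** Signals are sequences on $\mathbb Z$, $z$ is the forward shift, and $\Lambda=\mathbb R[z,z^{-1}]$. The lowest and highest exponents of $a\in\Lambda\setminus\{0\}$ are $\operatorname{ord}a$ and $\deg a$, and $\operatorname{sp}a=\deg a-\operatorname{ord}a$. A sequence also denotes the operator of multiplication by it.

The *maximal minors* of a matrix $M$ with $c$ columns are those of order $c$. Their greatest common divisor is $\delta(M)$, which is zero if $M$ lacks full column rank. We write $K_S$ for the columns $S$ of $K$, and $K_{Q,S}$ for their restriction to the rows $Q$. "Almost all" means outside the zero set of a nonzero polynomial.

We use Rado's theorem [13]: a finite family of finite sets of vectors has linearly independent representatives if and only if any $t$ of the sets together span dimension at least $t$, for every $t$. We also use the fact that the minimizers of a submodular function are closed under union and intersection.

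## II. MCN model

**Definition 1.** A MCN consists of a sampled plant
$$x(k+1)=Ax(k)+B\tilde u(k),\qquad \tilde y(k)=Cx(k)+D\tilde u(k),$$
with $n\ge1$ states, $m$ inputs, $\ell$ outputs and $(A,C)$ observable, and of one *channel* for each input and each output. The set of channels is $\mathcal C=\mathcal C_R\sqcup\mathcal C_O$.

Each channel has an acyclic routing graph, which is a union of paths from a source to a distinct sink, and a time slot for each link. A channel in $\mathcal C_R$ leads from the controller to an actuator. A channel in $\mathcal C_O$ leads from a sensor to the controller. Different sensors are different nodes. Each link $e$ of each channel has its own real weight $w_e(k)$ in frame $k$.

**Nominal MCN:** A link $e$ leaving node $v$ in channel $i$ delivers
$$s_e(k)=w_e(k)\Big[\iota_{v,i}(k)+\sum_{e'\text{ entering }v}s_{e'}(k-\theta_{e'e})\Big].\tag{1}$$
Here $\iota_{v,i}$ is the channel input if $v$ is the source, and zero otherwise. The delay $\theta_{e'e}$ is $0$ if the slot of $e'$ precedes that of $e$, and $1$ otherwise. The sum of the data entering the sink in frame $k$ is the channel output in frame $k+1$.

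For a node $v$ other than the sink, let $F_{v,i}$ be the operator from a signal added inside the brackets of (1) at $v$ to the output of channel $i$. For constant weights, which is the setting of [1],
$$F_{v,i}(z)=\sum_{\text{paths }p\text{ from }v\text{ to the sink}}z^{-d(p)}\prod_{e\in p}w_e,\tag{2}$$
where $d(p)$ is the delay of $p$. Taking $v$ to be the source gives the entries of the diagonal network operators $\mathcal R$ and $\mathcal O$.

**Faulty MCN:** Attacks enter through a given finite set $J$ of *ports*. Port $j$ has a node $v_j$ and a nonempty set $\phi(j)$ of channels on which $v_j$ transmits, contained either in $\mathcal C_R$ or in $\mathcal C_O$. An arbitrary signal $f_j$ is added inside the brackets of (1) at $v_j$ in these channels. Ports at the same node have disjoint channel sets. We put $\phi(X)=\bigcup_{j\in X}\phi(j)$.

One port per node gives the main attack model of [1]. One port per node and channel allows unrelated attacks on the components. In all cases
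$$\tilde u=\mathcal Ru+F_Rf,\qquad y=\mathcal O\tilde y+F_Of,$$
where the $(i,j)$ entry of $F_R$ or $F_O$ is $F_{v_j,i}$ if $i\in\phi(j)$, and zero otherwise.

**Assumption 1.** If $v_j$ is the sensor of channel $i$ and $i\in\phi(j)$, then $\phi(j)=\{i\}$.

This holds, for instance, if sensors are trusted or relay no other measurements. We use it only where stated.

## III. MCN polynomial model

By observability, unimodular row operations give
$$\begin{bmatrix}zI-A&-B&0\\-C&-D&I\end{bmatrix}\longrightarrow\begin{bmatrix}I_n&*\\0&K\end{bmatrix},\qquad K=[K_R\ \ K_O].\tag{3}$$
The columns of $K$ are indexed by $\mathcal C$. The plant equation is $K_R\tilde u+K_O\tilde y=0$, and $x(k)$ is a linear function of finitely many samples of $\tilde u,\tilde y$. The matrix $K_O$ is nonsingular, and the plant transfer matrix is $\mathcal P=-K_O^{-1}K_R$.

For $S\subseteq\mathcal C$ define
$$\rho(S)=\operatorname{rank}_{\mathbb R(z)}K_S=\operatorname{rank}_{\mathbb R(z)}[\mathcal P\ \ I]_S,$$
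$$\mathcal Z(S)=\{\lambda\in\mathbb C\setminus\{0\}:\operatorname{rank}K_S(\lambda)<\rho(S)\}.$$
Thus $\mathcal Z(S)$ consists of the nonzero invariant zeros from the inputs in $S$ to the outputs outside $S$.

Take a nonzero minor of order $n+\rho(S)$ from the state columns and the columns $S$ of the pencil in (3). It has degree at most $n$, and it vanishes at each $\lambda$ at least to the order of the rank drop. Hence
$$\sum_{\lambda\neq0}\big(\rho(S)-\operatorname{rank}K_S(\lambda)\big)\le n.\tag{4}$$

The equations of the faulty MCN are
$$M\begin{bmatrix}\tilde y\\f\end{bmatrix}=\begin{bmatrix}-K_R\mathcal Ru\\y\end{bmatrix},\qquad M=\begin{bmatrix}K_O&K_RF_R\\\mathcal O&F_O\end{bmatrix}.\tag{5}$$
The controller knows the right-hand side. The operator $M$ is *banded*: for some $\beta$ independent of the weights, the equation at frame $k$ involves only signals and weights within $\beta$ frames of $k$.

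**Definition 2.** The weights achieve *exact FDI* if $M$ has a banded left inverse. Elements of $\ker M$ are called *hidden trajectories*.

Exact FDI means that the equations (5) on a window of fixed length around $k$ determine $f(k)$ and $\tilde y(k)$. Every attack signal and the plant state are then recovered with bounded delay, whatever the initial state. Conversely, adding a hidden trajectory to any evolution leaves the controller's data unchanged.

Whenever $\mathcal O$ can be inverted, eliminating $\tilde y$ reduces $M$ to
$$K\tilde F,\qquad \tilde F=\begin{bmatrix}F_R\\-\mathcal O^{-1}F_O\end{bmatrix}.\tag{6}$$

## IV. Zeros of periodic systems

Grouping $N$ consecutive samples turns a banded $N$-periodic operator $M$ into its *lift* $M^{[N]}$, a Laurent polynomial matrix in $\mu=z^N$ [14]. We denote this Laurent ring by $\Lambda$ too. Lifting respects sums and products, and extends to rational matrices. For a time-invariant scalar $H$ and a time-invariant square matrix $G$,
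$$H^{[N]}_{st}(\mu)=\frac1N\sum_{z^N=\mu}z^{s-t}H(z),\qquad \det G^{[N]}(\mu)=\prod_{z^N=\mu}\det G(z).\tag{7}$$

For a number $\mu\ne0$, let $\mathcal Q_\mu$ be the $N$-dimensional space of complex sequences with $\xi(k+N)=\mu\xi(k)$. We call $\mu$ a *multiplier* of $M$ if $M\xi=0$ for some $\xi\neq0$ with components in $\mathcal Q_\mu$.

**Lemma 1.**

(i) Let $M$ be banded and $N$-periodic, and let $\delta=\delta(M^{[N]})$. The multipliers are the nonzero roots of $\delta$, and $\dim\ker M=\operatorname{sp}\delta$, or $\infty$ if $\delta=0$. There is a banded left inverse if and only if $\delta$ is a unit. If all multipliers lie in the open unit disc, all elements of $\ker M$ decay as $k\to+\infty$.

(ii) If finitely many elements of $\Lambda[w]$ have greatest common divisor $\delta\neq0$, then for almost all real $w$ their specializations have greatest common divisor $\delta(\cdot\,;w)$.

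*Proof.* The Smith form over $\Lambda$ reduces (i) to scalar recurrences. In (ii), the quotients by $\delta$ are coprime in $\mathbb R(w)[z,z^{-1}]$ by Gauss's lemma. Clear the denominators in a Bézout identity and specialize. ∎

**Lemma 2.** Let $\Sigma=\Sigma_0+\sum_c p_cw_cq_c^\top$ be square, with $\Sigma_0$ nonsingular and with $\Sigma_0$ and the vectors $p_c,q_c$ over $\Lambda$. Suppose that for constant $w_c$
$$\det\Sigma=g\prod_c(a_c+w_cb_c),\qquad g,a_c,b_c\in\Lambda.$$
Then for $N$-periodic $w_c$
$$\det\Sigma^{[N]}=\det g^{[N]}\prod_c\det(a_c+w_cb_c)^{[N]}.$$

*Proof.* Put $G_{cc'}=q_c^\top\Sigma_0^{-1}p_{c'}$. Then
$$\det(I+\operatorname{diag}(w)G)=\prod_c(1+w_cb_c/a_c).$$
So $G_{cc}=b_c/a_c$, and each principal minor of $G$ is the product of its diagonal entries. A shortest cycle of nonzero off-diagonal entries would add exactly one nonzero term to the corresponding minor. Hence there is no such cycle, and $G$ is triangular after reordering. Its lift is block triangular, and the claim follows from
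$$\det\Sigma^{[N]}=\det\Sigma_0^{[N]}\,\det(I+\operatorname{diag}(w)G)^{[N]}.\qquad∎$$

**Lemma 3.** Let $a,b\in\Lambda$ be nonzero and coprime, with $\operatorname{ord}b\le\operatorname{ord}a$ or $\deg b\ge\deg a$. Then $a+wb$ is injective for some real periodic sequence $w$.

*Proof.* By time reversal it suffices to treat the first case. Adding a constant to $w$ adds a multiple of $b$ to $a$. We may thus assume $a=0$ or $\operatorname{ord}a>\operatorname{ord}b$. If $a=0$, then $b$ is a unit and $w=1$ works. Otherwise we use induction on $h=\operatorname{sp}a$. For $h=0$ take $w=0$.

Let $h\ge1$, and expand $H=b/a=\sum_{\nu\ge-p}H_\nu z^\nu$ at the origin, with $p\geq1$ and $H_{-p}\ne0$. Since $H\notin\Lambda$, we have $H_q\neq0$ for some $q>0$. Set $L=p+q$ and $\mathsf T=(H_{t-s})_{0\le s,t<L}$.

In the digraph of $\mathsf T$, each vertex $s$ has an arc to $s+q$ or to $s-p$. There is therefore a cycle, and a shortest one (possibly a loop) gives a nonzero principal minor. Thus $\det(I+\operatorname{diag}(w_0,\dots,w_{L-1})\mathsf T)$ depends on some variable $w_s$.

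Take a large prime $N$, so that distinct nonzero roots of $a$ have distinct $N$-th powers. Let $w$ repeat $(w_0,\dots,w_{L-1},0,\dots,0)$ with period $N$. The lifted determinant is
$$\Delta(\mu)=\hat a(\mu)\det\big(I+\operatorname{diag}(w_0,\dots,w_{L-1})\hat H(\mu)\big),$$
where $\hat a=\det a^{[N]}$ and $\hat H$ is the leading $L\times L$ block of $H^{[N]}$. By (7), for large $N$ this block is finite at $0$ and at $\infty$, and $\hat H(0)=\mathsf T$. Multiply by a unit so that $\hat a$ has order $0$ and degree $h$. Then $\Delta$ is a polynomial of degree at most $h$ whose constant term depends on $w_s$.

Write $\Delta=a'+w_sb'$. When the other variables vanish,
$$a'=\hat a,\qquad b'=\hat a\cdot\frac1N\sum_{z^N=\mu}H(z).$$
Let $\alpha\neq0$ be a root of $a$. Exactly one summand is singular at $\mu=\alpha^N$, and its pole order equals the multiplicity of $\alpha^N$ in $\hat a$. Hence $a'$ and $b'$ are coprime. They remain so for small values of the other variables. Fix such values with $b'(0)\ne0$.

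Subtracting a constant multiple of $b'$ from $a'$ now gives either zero or a polynomial with exponents in $[1,h]$. By induction, $a'+w_sb'$ is injective for some periodic sequence $w_s$. Let $w_s$ follow this sequence from one block of $N$ frames to the next. Lemma 2, applied to $(a+wb)^{[N]}$ with the single variable $w_s$, shows that the resulting lifted determinant is a unit. ∎

## V. Exact FDI of node failures on MCNs

**Definition 3.** The *linking condition* is
$$\rho(\phi(X))\ge|X|\quad\text{for all }X\subseteq J.\tag{L}$$
A set $X$ is *tight* if equality holds. We put
$$\mathcal Z=\bigcup_{X\text{ tight}}\mathcal Z(\phi(X)),\qquad \mathcal Z^N=\{\lambda^N:\lambda\in\mathcal Z\}.$$

The function $\rho(\phi(X))-|X|$ is submodular. Under (L), tight sets are therefore closed under union and intersection. Both (L) and $\mathcal Z$ depend on the network only through the sets $\phi(j)$. Section VI identifies (L) with the condition of [1] for generic structured plants.

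**Example 1.** Let $\mathcal P=[z^2-3z,\ \ z-2]/(z-1)^3$, minimally realized. The sensor is linked directly to the controller with weight $1$. One relay feeds both actuators, with weights $w_1,w_2$, and has one port on both channels. Then (L) holds, $J$ is tight and $\mathcal Z=\varnothing$.

For constant weights, the hidden attacks are the solutions of
$$\big(w_1(z^2-3z)+w_2(z-2)\big)f=0.$$
One of them always grows exponentially. If $w_1=0$, take $f(k)=2^k$. Otherwise normalize $w_1=1$. Having both roots in the closed unit disc would require both $|2w_2|\le1$ and $|w_2-3|\le2$, which is impossible.

**Lemma 4.**

(i) If (L) fails, all weights admit a nonzero hidden trajectory of finite support.

(ii) For all $N$-periodic weights, every element of $\mathcal Z^N$ is a multiplier of $M$.

(iii) If $\mathcal Z\ne\varnothing$, no weights achieve exact FDI.

*Proof.* Fix $X\subseteq J$, and put $S=\phi(X)$ and $S_O=S\cap\mathcal C_O$. By the Smith form, $K_S=K'K''$ over $\Lambda$, where $K''$ has $\rho(S)$ rows and full row rank at every $\lambda\ne0$. Restrict $M$ to the unknowns $\tilde y_{S_O},f_X$, and omit the zero rows of the output channels outside $S$. The result is $GM'$, where $G=\operatorname{diag}(K',I)$ is time-invariant and $M'$ is banded. The operator $M'$ has $c=|X|+|S_O|$ inputs and $c'=\rho(S)+|S_O|$ outputs.

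(i) If $X$ violates (L), then $c>c'$. On signals supported on $L$ consecutive frames, $M'$ maps dimension $cL$ into dimension $c'L+O(1)$. It has a kernel for large $L$.

(ii) Let $X$ be tight and $\lambda\in\mathcal Z(S)$. Then $c=c'$, and $G$ annihilates a signal $\xi(k)=\lambda^k\xi_0\neq0$. On the finite-dimensional space $\mathcal Q_{\lambda^N}^c$, the operator $M'$ either has a kernel or attains $\xi$. In both cases $GM'$ has a kernel there.

(iii) Take $X,\xi$ as in (ii). Exact FDI gives a banded $E$ with $EGM'=I$. Let $\beta'$ be the bandwidth of $M'$. The image under $EG$ of the signals supported in $[-L-\beta',L+\beta']$ contains all signals supported in $[-L,L]$. As $L$ is arbitrary, the finitely supported elements of $\ker EG$ form a space of dimension at most $2\beta'c$.

All columns of the banded operator $\Pi=I-M'EG$ lie in that space, because $EG\Pi=0$. They are thus supported in one finite interval, and so is $\Pi\xi$. But $\Pi\xi=\xi$, a contradiction. ∎

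For the converse, select in each channel one outgoing link at every node other than the sink. *Tree weights* are weights that vanish on all other links. For a selected link $e=(v,v')$ we then have
$$F_{v,i}=F_{v',i}\,z^{-\theta_e}w_e,\tag{8}$$
where $\theta_e\in\{0,1\}$ is fixed, and $F_{v',i}=1$ if $v'$ is the sink.

**Lemma 5.** Let (L) hold, $N\ge n$ and $\mu\notin\mathcal Z^N\cup\{0\}$. There are $N$-periodic tree weights for which $\mu$ is not a multiplier of $M$.

*Proof.* By (8), $F_{v,i}$ is multiplication by a periodic sequence followed by a fixed delay. Working backwards from the sink, we can prescribe these sequences arbitrarily, provided they vanish nowhere. Make every $\mathcal O_i$ a pure delay. Then in (6)
$$\tilde F_{ij}=z^{-d_{ij}}\chi_{ij}\qquad(i\in\phi(j)),$$
with integers $d_{ij}$ and arbitrary nowhere-zero $N$-periodic sequences $\chi_{ij}$. The only exception is the entry of a sensor in its own channel, which is $-1$. A column has at most one such entry, so by rescaling $f_j$ we may regard it as free too.

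Let $\epsilon_t$, $t\in\mathbb Z_N$, be a basis of $\mathcal Q_\mu$ with $\epsilon_t$ supported on the residue class $t$. The image under $K\tilde F$ of $\epsilon_t$ at port $j$ is $\sum_i\chi_{ij}(t)K_iz^{-d_{ij}}\epsilon_t$. Put
$$V_{j,t}=\operatorname{span}\{K_iz^{-d_{ij}}\epsilon_t:i\in\phi(j)\},\qquad \sigma(Y)=\dim\sum_{(j,t)\in Y}V_{j,t}-|Y|$$
for $Y\subseteq J\times\mathbb Z_N$. The function $\sigma$ is submodular. It is invariant under cyclic shifts of $t$, since $zV_{j,t}=V_{j,t-1}$. Its largest minimizer is therefore of the form $X\times\mathbb Z_N$. Diagonalizing $z$ on $\mathcal Q_\mu$ gives
$$\sigma(X\times\mathbb Z_N)=\sum_{\lambda^N=\mu}\operatorname{rank}K_{\phi(X)}(\lambda)-N|X|.$$
If $X$ is tight, this is zero because $\mu\notin\mathcal Z^N$. Otherwise it is at least $N-n\ge0$ by (4).

Thus $\sigma\ge0$. By Rado's theorem, some maximal minor of $K\tilde F$ on $\mathcal Q_\mu^J$ is a nonzero polynomial in the $\chi_{ij}(t)$. It is nonzero at some real point with no zero coordinate. ∎

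We temporarily add $N$-periodic scalar *gains* $\gamma_i$ just before each plant input and just after each plant output. With $\Gamma_R,\Gamma_O$ the diagonal matrices of gains, $M$ becomes
$$M_\gamma=\begin{bmatrix}K_O&K_R\Gamma_RF_R\\\mathcal O\Gamma_O&F_O\end{bmatrix}.$$
The *parameters* are the $N$ values of each gain and of each tree weight, regarded as indeterminates.

**Lemma 6.** Let $g\notin\Lambda$ be an irreducible factor of a nonzero maximal minor of $M_\gamma^{[N]}$. Then the lowest or the highest coefficient of $g$ in $\mu$ depends on a parameter.

*Proof.* Expand the minor by Laplace along its rows in the upper block, and then by Cauchy–Binet. Each nonzero term assigns all actuation ports to the upper rows and all sensing ports to the lower rows. Hence all terms have the same degree in the gains. Moreover, each monomial in the gains determines its term. Its coefficient is, up to sign, a product of minors of $K^{[N]}$, $F_R^{[N]}$ and $[\mathcal O\ \ F_O]^{[N]}$.

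Factors of a homogeneous polynomial are homogeneous. If $g$ has positive degree in the gains, all its nonzero coefficients therefore depend on them.

Otherwise $g$ divides each of the products above. Being irreducible and not in $\Lambda$, it divides a nonzero minor of $F_R^{[N]}$ or $[\mathcal O\ \ F_O]^{[N]}$. By (8), such a minor is a real polynomial in quantities $w_e(t)\mu^{-\tau(e,t)}$, with fixed $\tau(e,t)\in\{0,1\}$. It is homogeneous when $\mu$ has grade $1$ and $w_e(t)$ has grade $\tau(e,t)$, and hence so is $g$. If both extreme coefficients of $g$ were constants, their exponents would be equal. This would put $g$ in $\Lambda$. ∎

**Theorem 7.** Let Assumption 1 and (L) hold. For every scheduling there are real weights, of some period $N^*$, for which the set of multipliers of $M$ is exactly $\mathcal Z^{N^*}$.

*Proof.* Fix $N\ge n$. Write the lifted equations without eliminating the link signals and the outputs of the gains. The resulting matrix $\Sigma$ is jointly affine in the parameters, and each parameter occurs in a single row. In a topological order, the block of the added equations and unknowns is unitriangular, with Schur complement $M_\gamma^{[N]}$. So $\Sigma$ and $M_\gamma^{[N]}$ have the same divisor $\delta$. Their kernels correspond, also when the parameters vary in time.

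*Step 1: factorization.* By Lemma 5, applied with unit gains, $\delta\ne0$. Write
$$\delta=g_0\,g_1\cdots g_t,$$
with $g_0\in\Lambda$ and $g_1,\dots,g_t$ irreducible and not in $\Lambda$. Again by Lemma 5, all nonzero roots of $g_0$ lie in $\mathcal Z^N$.

Every maximal minor of $\Sigma$ has degree at most one in each parameter. Hence $g_1,\dots,g_t$ involve disjoint sets of parameters, and the quotients of the maximal minors by $\delta$ involve none of these parameters.

*Step 2: one parameter for each factor.* For each $c\geq1$, use Lemma 6 to select a parameter $w_c$ occurring in an extreme coefficient of $g_c$. Write $g_c=a_c+w_cb_c$, translating $w_c$ if necessary so that $a_c\neq0$. Then $a_c,b_c$ are coprime, and $\operatorname{ord}b_c\le\operatorname{ord}a_c$ or $\deg b_c\ge\deg a_c$.

By Lemma 1(ii), we can give all other parameters real values that preserve these properties and leave the quotients from Step 1 coprime.

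*Step 3: a square system.* Let $\Sigma_0$ be $\Sigma$ at $w_1=\dots=w_t=0$. Its Smith form provides a matrix $E$ over $\Lambda$ such that $E\Sigma_0$ is square with determinant $g_0\prod_ca_c$. By Cauchy–Binet and Step 1, $\det(E\Sigma)/\delta$ does not depend on the $w_c$. Therefore
$$\det(E\Sigma)=g_0\prod_c(a_c+w_cb_c).$$

*Step 4: periodic parameters.* By Lemma 3, choose periodic sequences $w_c$ making each $a_c+w_cb_c$ injective. Let $N'$ be a common period, counted in blocks of $N$ frames. By Lemma 2, $\det(E\Sigma)^{[N']}$ is a unit times $\det g_0^{[N']}$. Since $\ker\Sigma\subseteq\ker E\Sigma$, (7) shows that all multipliers of $M_\gamma$ for the period $N^*=NN'$ lie in $\mathcal Z^{N^*}$.

*Step 5: removal of the gains.* Absorb each input gain into the weights of the links entering the actuator, one frame earlier. If a sensor has no port on its own channel, absorb its gain into its outgoing weights on that channel.

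Otherwise, by Assumption 1, that port $j$ acts on the sensor's channel $i$ alone. The invertible periodic substitution $f_j'=f_j+(\gamma_i-1)\tilde y_i$ then replaces $\gamma_i$ by $1$ without changing the multipliers.

We obtain weights for the original MCN whose multipliers lie in $\mathcal Z^{N^*}$. Lemma 4(ii) gives the reverse inclusion. ∎

**Corollary 8.** Under Assumption 1, and for any scheduling, the following are equivalent:

(a) some time-varying weights achieve exact FDI;

(b) some periodic weights achieve exact FDI;

(c) (L) holds and $\mathcal Z=\varnothing$.

Moreover, there are periodic weights for which all hidden trajectories decay if and only if (L) holds and $\mathcal Z$ lies in the open unit disc.

*Proof.* Theorem 7 and Lemma 1(i) give sufficiency in both statements, and Lemma 4 gives necessity. For the last statement, note that a finitely supported hidden trajectory can be repeated periodically. ∎

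**Example 2.** In Example 1 take $w_1=1$, and $w_2(k)=9$ for even $k$ and $0$ for odd $k$. The controller can compute
$$\eta=z(z-1)^3\tilde y=(z^2-3z)f+(z-2)(w_2f)$$
with a fixed delay. Substitution gives
$$f(k+2)=\begin{cases}\eta(k)+3\eta(k-1),&k\text{ even},\\ \eta(k)-6\eta(k-1)-18\eta(k-2),&k\text{ odd}.\end{cases}$$
Every attack is thus reconstructed exactly.

The constructed weights may be inconvenient for control, since some of them can vanish. They are needed only in an arbitrarily small fraction of the frames.

**Proposition 9.** Let $N$-periodic weights $w$ achieve exact FDI. There is $L_0$ with the following property. For every multiple $N_1>L_0$ of $N$, almost all $N_1$-periodic weights that agree with $w$ on $0\le k<L_0$ achieve exact FDI.

*Proof.* For large $L_0$, the banded left inverse for $w$ forces every hidden trajectory of the new weights to vanish on more than $2\beta$ consecutive frames of each period. Cutting there splits it into finitely supported hidden trajectories. These are zero if $M^{[N_1]}$ has full column rank. That holds for $w$, and hence for almost all choices of the free weights. ∎

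There may be exponentially many tight sets, but few of them need to be inspected.

**Proposition 10.** Under (L), let $\varnothing=T_0\subset\dots\subset T_s$ be any maximal chain of tight sets. Then $\mathcal Z=\bigcup_a\mathcal Z(\phi(T_a))$. For rational $A,B,C,D$, condition (c) can be decided in polynomial time.

*Proof.* Let $\lambda\neq0$ lie outside this union. The submodular function $\sigma(X)=\operatorname{rank}K_{\phi(X)}(\lambda)-|X|$ vanishes on the chain. For tight $X$, put $X_a=X\cap T_a$. By maximality, $X_s=X$, and $X_a\cup T_{a-1}$ is $T_{a-1}$ or $T_a$. Submodularity gives $\sigma(X_a)\ge\sigma(X_{a-1})$. So $\sigma(X)\ge0$, that is, $\lambda\notin\mathcal Z(\phi(X))$.

By (4), $\rho$ can be computed by evaluating the pencil (3) at $n+1$ nonzero points. Submodular functions can be minimized in polynomial time [15], which decides (L). The same method finds the smallest tight set containing $T_a\cup\{j\}$, if there is one. A minimal such set over $j\notin T_a$ serves as $T_{a+1}$. It remains to compute at most $|J|$ Smith forms of rational pencils, which takes polynomial time [16]. ∎

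## VI. FDI with generic weights

We now consider weights that are not tuned to the plant. Assumption 1 is not needed in this section.

An *assignment* of $X\subseteq J$ is an injection $\pi:X\to\mathcal C$ with $\pi(j)\in\phi(j)$. It is *independent* if $\rho(\pi(X))=|X|$. By Rado's theorem, (L) holds exactly when $J$ has an independent assignment. For constant indeterminate weights, put $\tilde F_\pi=\prod_{j\in X}\tilde F_{\pi(j)j}$. Cauchy–Binet gives
$$\det(K\tilde F)_{Q,X}=\sum_\pi\pm\det K_{Q,\pi(X)}\,\tilde F_\pi.\tag{9}$$

**Lemma 11.** For fixed $X$, the $\tilde F_\pi$ are linearly independent over $\mathbb R(z)$. They are linearly independent over $\mathbb C$ if all $F_{v,i}$ are replaced by their values at some $\lambda\ne0$, or all by their highest coefficients, or all by their lowest coefficients.

*Proof.* Distinct paths give distinct monomials in (2). In each case, $F_{v,i}$ therefore depends on the weight of some link leaving $v$, and only on links reachable from $v$ in channel $i$. Choose one such outgoing weight for each $(v,i)$. The Jacobian with respect to these weights is triangular with nonzero diagonal, so the $F_{v,i}$ are algebraically independent.

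The same then holds for the nonzero entries of $\tilde F$, apart from at most one entry $-1$ in each column. Up to sign, the $\tilde F_\pi$ are distinct monomials in these entries. ∎

**Lemma 12.** Form $M$ as in (5) from any matrix $K$ over $\mathbb R(z)$ whose columns in $\mathcal C_O$ are nonzero. Suppose $\rho(\phi(X))>|X|$ for all nonempty $X\subseteq J$. Then, for every $N$, the maximal minors of $M^{[N]}$ have no common factor depending on the $N$-periodic weights.

*Proof.* Suppose $K_i\neq0$. Rado's theorem gives an assignment $\pi$ of $J$ such that the columns $K_{\pi(j)}$, $j\in J$, and $K_i$ are independent. By Cauchy–Binet and Lemma 11, $[K\tilde F\ \ K_i]$ has full column rank for indeterminate constant weights. Its lift therefore has full column rank for indeterminate periodic weights.

Suppose a common factor depends on a value $w=w_e(t)$ in channel $i$. A path uses $e$ at most once, so $w$ enters $M^{[N]}$ affinely, with a coefficient of rank one. Every minor has degree at most one in $w$, and so the ratios of maximal minors are free of $w$. The column space then has a basis free of $w$, and hence contains the columns of $\partial M^{[N]}/\partial w\neq0$.

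Apply the lift of $[I\ \ {-K_O\mathcal O^{-1}}]$. It sends $M^{[N]}$ to $[0\ \ K\tilde F]^{[N]}$. It sends a nonzero column of the derivative to $K_i^{[N]}\eta$, with $K_i\neq0$ and $\eta\ne0$. This contradicts the first paragraph. ∎

Under (L), let $T$ be the largest tight set and $S=\{i:\rho(\phi(T)\cup\{i\})=|T|\}$. Choose a set $Q$ of $|T|$ rows such that $K_{Q,S}$ has rank $|T|$. For each independent assignment $\pi$ of $T$, put
$$\kappa_\pi=\det K_{Q,\pi(T)},\qquad \Theta_\pi=\kappa_\pi\prod_{j\in T}F_{v_j,\pi(j)}\prod_{i\in(S\cap\mathcal C_O)\setminus\pi(T)}\mathcal O_i.$$
Empty determinants and products equal $1$. Let $\zeta$ be the greatest common divisor of $\delta(K_{\pi(J)})$ over the independent assignments of $J$.

**Theorem 13.** Let the weights be constant.

(i) If (L) holds, then for almost all weights there is a stable causal residual generator whose transfer matrix from $f$ is diagonal and nonsingular. If (L) fails, there is none for any weights.

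(ii) Under (L), for almost all weights,
$$\dim\ker M=\operatorname{sp}\zeta+\max_\pi\deg\Theta_\pi-\min_\pi\operatorname{ord}\Theta_\pi-\operatorname{sp}\gcd_\pi\kappa_\pi.\tag{10}$$
Thus almost all constant weights achieve exact FDI if and only if (L) holds and (10) is zero.

*Proof.* (i) Under (L), (9) and Lemma 11 show that $M$ has a nonzero maximal minor. Apply the adjugate of the corresponding submatrix to those rows of (5). After a delay, this is a finite impulse response generator of the required kind. Necessity follows from Lemma 4(i).

(ii) Write $\delta(M)\in\Lambda[w]$ as its content in $\Lambda$ times its primitive part. No $\mathcal O_i$ vanishes identically at $z=\lambda\neq0$, so the multiplicity of $z-\lambda$ can be computed from $K\tilde F$. By Lemma 11, the terms of (9) of least multiplicity cannot cancel. The content is therefore $\zeta$.

To find the primitive part we may work over $\mathbb R(z)$. Subtract combinations of the rows $Q$ from the other rows of $K$ so that the latter vanish on $S$. Then $M$ becomes block triangular. Its first block is square, has columns $f_T,\tilde y_{S\cap\mathcal C_O}$, and by (9) has determinant $\Theta=\sum_\pi\pm\Theta_\pi$.

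The second block has the form (5), with ports $J\setminus T$ and channels $\mathcal C\setminus S$. Its plant matrix has no zero column. For nonempty $X\subseteq J\setminus T$, its rank on $\phi(X)\setminus S$ is $\rho(\phi(X\cup T))-|T|$, which exceeds $|X|$ by maximality of $T$. By Lemma 12 this block contributes no factor.

Hence $\delta(M)$ and $\Theta$ have the same primitive part. As above, the content of $\Theta$ is $\gcd_\pi\kappa_\pi$, so
$$\delta(M)=\zeta\,\Theta/\gcd_\pi\kappa_\pi.$$
By Lemma 11, neither the highest nor the lowest terms of $\sum_\pi\pm\Theta_\pi$ cancel. Lemma 1 now gives (10). ∎

For a structured plant, the generic rank of a transfer matrix is the largest size of an input–output linking [17]. Independent assignments of $J$ then correspond to the linkings of [1], so (i) recovers the condition of that paper.

By (2), $-\deg F_{v,i}$ and $-\operatorname{ord}F_{v,i}$ are the least and greatest path delays. Unlike (L) and $\mathcal Z$, formula (10) thus depends on the scheduling order. In Example 1, insert a second relay between the attacked one and actuator 2. Then (10) equals $2$ if the new relay transmits after the attacked one, and $3$ if it transmits before.

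**Proposition 14.** If $\rho(\phi(X))>|X|$ for all nonempty $X\subseteq J$, then for every $N\ge n$ almost all $N$-periodic weights achieve exact FDI. If the inequality holds for $1\le|X|\le2r$, then for almost all such weights $u$ and $y$ determine $f$ among all attacks on at most $r$ ports.

*Proof.* By Lemma 12, $\delta(M^{[N]})$ is free of the weights. Since $\mathcal Z=\varnothing$, Lemma 5 shows that it is a unit, and Lemma 1 applies. For the second statement, apply the first to each of the finitely many sets of at most $2r$ ports. The difference of two attacks is supported on one of them. ∎

The bound on $N$ cannot be lowered to $n-1$. For $n\geq2$ take
$$\mathcal P=\operatorname{diag}\Big(\frac{z^{n-1}-1}{(z-2)^{n-1}},\ \frac{z-1}{z-2}\Big),$$
with one port on both inputs and $N=n-1$. An $N$-periodic attack is hidden whenever it makes $\tilde u_2$ constant. This imposes only $N-1$ linear conditions on $N$ unknowns.

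## VII. Removing Assumption 1

Assumption 1 was used only in Step 5 of Theorem 7. Without it, condition (c) remains necessary but is no longer sufficient.

**Proposition 15.** There is a MCN violating Assumption 1 for which (c) holds and no weights achieve exact FDI.

*Proof.* Take a minimal realization of $\mathcal P=[z^2+1,\ \ z]^\top/(z-2)^3$. Port 1 is at a relay linked directly to the actuator, with weight $w_0$. Sensor 1 transmits directly to the controller, and also forwards the measurement of sensor 2 within the same frame. Port 2 is at sensor 1 and acts on both output channels. The nonempty tight sets are $\{1\}$ and $\{1,2\}$. By minimality and coprimeness of the numerators, neither has a zero, so (c) holds.

For $u=0$ the network equations are
$$\tilde u=z^{-1}w_0f_1,\qquad y_1=z^{-1}w_1(\tilde y_1+f_2),\qquad y_2=z^{-1}w_2(w_3\tilde y_2+f_2).$$
If some $w_0(k)$ vanishes, an impulse on $f_1$ is hidden. Otherwise $f_1$ can produce any $\tilde u$. Take a nonzero solution of
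$$\xi(k+2)-w_3(k)\xi(k+1)+\xi(k)=0.$$
Then $\tilde u=(z-2)^3\xi$, $\tilde y_1=(z^2+1)\xi$, $\tilde y_2=z\xi$ and $f_2=-\tilde y_1$ define a nonzero hidden trajectory. ∎

It remains open to characterize exact FDI for such ports, and to determine the shortest period in Theorem 7.
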